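# Monotone Semidefinite Linear Complementarity Problems on Which the Monteiro–Zhang Search Directions Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a diagonal semidefinite linear complementarity problem with a diagonal starting point, all Monteiro–Zhang search directions agree. We determine all monotone problems that have a strictly feasible point from which the directions agree for all step lengths and centering targets. Up to a congruence, they are the problems containing a strictly feasible affine subspace of block-diagonal pairs $X_j=t_jI+K_j$, $Y_j=t_jI-K_j$, with $K_j^2$ scalar, on which $XY=\mu I$ is a square system. This class is strictly larger than the diagonal one. On every other strictly feasible monotone problem, the NT and HKM directions differ after almost every sequence of $n(n+1)/2$ feasible steps. From a starting point of the first kind, the long-step predictor-corrector algorithm with exact line searches needs $O(n\log(1/\epsilon))$ iterations for all commutative scalings, and converges quadratically under strict complementarity.

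## 1 Introduction

Primal-dual interior-point algorithms have one standard Newton direction in linear programming, but many in semidefinite programming (SDP). This paper asks on which problems the choice among them is immaterial.

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices, $m=n(n+1)/2$, and $A\bullet B=\operatorname{Tr}A^{\mathrm T}B$. Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an $m$-dimensional affine subspace with direction space $\mathcal F_0$. The semidefinite linear complementarity problem (SDLCP) is

$$\text{find }(X,Y)\in\mathcal F\text{ with }X\succeq O,\ Y\succeq O,\ X\bullet Y=0.\tag{1}$$

We always assume that $\mathcal F$ is monotone, that is, $A\bullet B\ge0$ for $(A,B)\in\mathcal F_0$. We also assume that the set $\mathcal F_{++}$ of positive definite pairs in $\mathcal F$ is nonempty. For each $\mu>0$, exactly one point $c(\mu)\in\mathcal F_{++}$ then satisfies $XY=\mu I$ [8]. These points form the central trajectory.

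At $z=(X,Y)\in\mathcal F_{++}$, Newton's equation for the target $\nu I$ is

$$(dX,dY)\in\mathcal F_0,\qquad M\equiv dX\,Y+X\,dY+XY-\nu I=O.\tag{2}$$

It has $n^2$ equations in $m$ unknowns. Zhang [18] keeps only the symmetric part of $PMP^{-1}$, for a nonsingular $P$. With $W=P^{\mathrm T}P$, this gives

$$(dX,dY)\in\mathcal F_0,\qquad WM+M^{\mathrm T}W=O.\tag{3}$$

The choice $W=I$ gives the AHO direction [1], the choices $W=Y$ and $W=X^{-1}$ give the HKM and dual HKM directions [5, 8, 10], and $WXW=Y$ gives the NT direction [12]. The last three belong to the commutative class

$$\mathcal P(X,Y)=\{P: PXYP^{-1}\in\mathcal S\}$$

of Monteiro and Zhang [11]. For $P\in\mathcal P(X,Y)$, the system (3) has a unique solution [15, Lemma 2.1].

Shida [15] studied a long-step predictor-corrector algorithm for this class. He observed that on diagonal SDLCPs its directions equal the AHO direction. There the algorithm therefore has both his polynomial bound and the quadratic convergence proved for AHO by Kojima, Shida and Shindoh [7]. *Are the diagonal problems the only ones on which the directions coincide?*

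We show that they are not, and we find all the others (Theorem 2.8). They are built from anticommuting matrices, and include semidefinite forms of convex quadratic programs and of Potra's weighted complementarity problems [14].

The earlier results known to us are sufficient conditions. Agreement at central points and on diagonal data is standard; see Todd [17]. Reduction to a subalgebra, as in Permenter and Parrilo [13], leads back to the diagonal case when the subalgebra is commutative. Example 2.10 below admits no such reduction. Known superlinear convergence results for the HKM and NT directions use additional centering [6, 9] or special structure [16].

Section 2 contains the classification, examples and a finite test. Section 3 treats convergence.

We use the following notation:

$$J_z(A,B)=AY+XB,\qquad T(A,B)=A+B\qquad\text{for }(A,B)\in\mathcal F_0,$$

and $[U,V]=UV-VU$. Norms are Frobenius norms. Uniqueness in (3) shows that $J_z$ is injective for $z\in\mathcal F_{++}$. Monotonicity shows that $T:\mathcal F_0\to\mathcal S$ is injective, hence bijective.

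A *congruence* is a map $(X,Y)\mapsto(RXR^{\mathrm T},R^{-\mathrm T}YR^{-1})$. It respects (1), (2), the central trajectory, and the NT and both HKM directions. We call $\mathcal F$ *normalized* if $c(1)=(I,I)$, which a congruence always achieves.

## 2 Coincidence of the Search Directions

We begin with a single point.

**Lemma 2.1.** *Fix $z\in\mathcal F_{++}$ and $\nu$. If two of the NT, HKM and dual HKM directions agree, then they solve (2). A solution of (2) solves (3) for every nonsingular $P$.*

*Proof:* The second statement is clear. For the first, apply a congruence so that $X=Y=V=\operatorname{diag}(v_i)$. The three matrices $W=\operatorname{diag}(w_i)$ become $I,V,V^{-1}$, and (3) reads $w_iM_{ij}+w_jM_{ji}=0$. If $v_i=v_j$, then $M_{ij}=M_{ji}$, so both vanish. If $v_i\ne v_j$, the equation holds for two different ratios $w_i/w_j$, and again both vanish. ∎

Call $z\in\mathcal F_{++}$ *exact* if (2) is solvable for every $\nu$. By linearity, at any other point it is solvable for at most one $\nu$.

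Let $d_\nu(z)$ be the HKM direction. It is affine in $\nu$. By Cramer's rule it is rational in $z$, with a polynomial denominator $D(z)$ that has no zero in $\mathcal F_{++}$. A *run* from $z^0$ is a finite sequence in $\mathcal F_{++}$ with

$$z^{k+1}=z^k+\alpha_kd_{\nu_k}(z^k),\qquad \alpha_k\in[0,1],\quad\nu_k\ge0 .$$

We call $z^0$ *scaling-free* if all points of all runs from $z^0$ are exact. By Lemma 2.1, this holds if and only if the NT and HKM directions agree along all these runs. Every uniquely defined direction (3), including AHO, then agrees with them.

**Definition 2.2.** An affine subspace $\mathcal G\subset\mathcal F$ meeting $\mathcal F_{++}$ is a *Clifford subspace* if, for some partition $n=n_1+\dots+n_p$:

**(C1)** every $(X,Y)\in\mathcal G$ is block diagonal, with $X_j=t_jI+K_j$ and $Y_j=t_jI-K_j$, where $t_j\in\mathbb R$ and $K_j^2$ is a multiple of $I$;

**(C2)** $I$ and the products $XY$, for $(X,Y)\in\mathcal G$, lie in a linear space of dimension $\dim\mathcal G$.

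Condition (C1) says that $X_j+Y_j$ and $X_jY_j$ are scalar matrices. Thus (C2) is automatic when $\dim\mathcal G=p$. Diagonal SDLCPs have $\dim\mathcal G=p=n$.

The name reflects the classical link between factorizations of quadratic forms and Clifford algebras [4]. For fixed $j$, the multiples of the matrices $K_j$ are dense in their span, so every matrix in the span has a scalar square. By polarization, the span has a basis with $E_aE_b+E_bE_a=2\delta_{ab}I$. Write $K_j=\sum_a\sigma_aE_a$, $x_j=t_j+\sigma_1$ and $y_j=t_j-\sigma_1$. Then

$$X_jY_j=\Big(x_jy_j-\sum_{a\ge2}\sigma_a^2\Big)I .$$

So on $\mathcal G$ we have a weighted complementarity problem whose weights are sums of squares of affine functions.

The next five lemmas produce a Clifford subspace from a scaling-free point. Fix $z^0\in\mathcal F_{++}$. Let $\mathcal I_k$ be the ideal of real polynomials on $\mathcal F$ that vanish at the endpoints of all runs of length $k$ from $z^0$. Put $\mathcal I=\mathcal I_m$, and let $\mathcal Z\subset\mathcal F$ be its zero set. Any polynomial vanishing on $\mathcal Z\cap\mathcal F_{++}$ belongs to $\mathcal I$.

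**Lemma 2.3.** *The ideal $\mathcal I$ is prime, $\mathcal Z$ contains all runs from $z^0$, and*

**(Z1)** *$z+\mathbb R\,d_\nu(z)\subset\mathcal Z$ for all $z\in\mathcal Z\cap\mathcal F_{++}$ and all $\nu$.*

*If $z^0$ is scaling-free, then*

**(Z2)** *every point of $\mathcal Z\cap\mathcal F_{++}$ is exact.*

*Otherwise, the runs of length $m$ with an exact endpoint have parameters in a null subset of $\mathbb R^{2m}$.*

*Proof:* The parameters $(\alpha_i,\nu_i)_{i<k}$ of runs of length $k$ form a set with nonempty interior. The endpoint is a rational function $f_k$ of them, with a denominator that does not vanish on this set. Hence $\mathcal I_k$ is the kernel of the homomorphism $g\mapsto g\circ f_k$ into a field, and is prime. Zero steps show that $\mathcal I_{k+1}\subset\mathcal I_k$.

For fixed $z\in\mathcal F_{++}$, the function $g(z+\alpha d_\nu(z))$ is a polynomial in $(\alpha,\nu)$, and the admissible pairs $(\alpha,\nu)$ have nonempty interior. Therefore

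$$g\in\mathcal I_{k+1}\iff D(z)^{\deg g}\,g(z+\alpha d_\nu(z))\in\mathcal I_k\ \text{ for all }\alpha,\nu\in\mathbb R.\tag{4}$$

So the chain is constant as soon as two consecutive ideals agree. A chain of prime ideals in $m$ variables has at most $m$ strict inclusions. Thus $\mathcal I_k=\mathcal I$ for $k\ge m$, so $\mathcal Z$ contains all runs, and (4) gives (Z1).

Exactness of $z$ means that the residuals $M$ of $d_0(z)$ and $d_1(z)$ vanish. After multiplication by $D(z)$, their entries are polynomials. If $z^0$ is scaling-free, these lie in $\mathcal I$, which gives (Z2). Otherwise one of them, $g$, lies outside $\mathcal I$, and $g\circ f_m$ is a nonzero rational function. ∎

**Lemma 2.4.** *Let $\mathcal Z\subset\mathcal F$ be any closed set satisfying (Z1) and (Z2). For $z=(X,Y)\in\mathcal Z\cap\mathcal F_{++}$ and $\mu>0$, there is $v\in\mathcal F_0$ with*

$$J_{c(\mu)}v=XY-\mu I,\qquad c(\mu)+\mathbb Rv\subset\mathcal Z.\tag{5}$$

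*In particular $c(\mu)\in\mathcal Z$, and $XY$ is symmetric if $\mathcal F$ is normalized.*

*Proof:* Let $z(t)$ solve $\dot z=d_\mu(z)$ in $\mathcal F_{++}$ with $z(0)=z$. Its Euler approximations lie in $\mathcal Z$ by (Z1), so $z(t)\in\mathcal Z$. By (Z2),

$$X(t)Y(t)=\mu I+e^{-t}(XY-\mu I).$$

The eigenvalues of this product stay in a compact subset of $(0,\infty)$. Monotonicity gives

$$X(t)\bullet Y+X\bullet Y(t)\le X(t)\bullet Y(t)+X\bullet Y.\tag{6}$$

Hence $z(t)$ stays in a compact subset of $\mathcal F_{++}$ and exists for all $t\ge0$. Its only possible accumulation point is $c(\mu)$, so it converges to $c(\mu)$.

The vector $v(t)=-e^td_\mu(z(t))$ satisfies $J_{z(t)}v(t)=XY-\mu I$. Since $J_{c(\mu)}$ is injective, $v(t)$ converges to a solution $v$ of the equation in (5). The lines $z(t)+\mathbb Rv(t)$ lie in $\mathcal Z$, and so does their limit. Finally, $J_{c(1)}=T$ has symmetric values when $\mathcal F$ is normalized. ∎

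We return to the set $\mathcal Z$ of Lemma 2.3.

**Lemma 2.5.** *If $z^0$ is scaling-free, then $\mathcal Z$ is a cone with vertex $c(\mu)$ for every $\mu>0$.*

*Proof:* Apply a congruence so that $c(\mu)=(\sqrt\mu I,\sqrt\mu I)$, and take this point as the origin of $\mathcal F$. For $a=(A,B)\in\mathcal F_0$ put

$$Q(a)=\frac1{2\sqrt\mu}\,T^{-1}(AB+BA),\qquad\phi(a)=a+Q(a).$$

At a point $a\in\mathcal Z\cap\mathcal F_{++}$, the vector $v$ in (5) is $\phi(a)$. So $g(t\phi(a))=0$ for all $g\in\mathcal I$ and all $t$. Consequently every homogeneous component of every $g\in\mathcal I$ lies in the ideal

$$\mathcal J=\{h: h\circ\phi\in\mathcal I\}.$$

In particular $\mathcal I\subset\mathcal J$, and so

$$\phi(\mathcal Z)\subset\mathcal Z.\tag{7}$$

It suffices to prove $\mathcal J\subset\mathcal I$, since $\mathcal I$ is then homogeneous.

Let $\mathfrak m$ be the ideal of the origin, which contains $\mathcal I$ by Lemma 2.4. Since $Q$ is quadratic, $h-h\circ\phi\in\mathfrak m^{k+1}$ whenever $h\in\mathfrak m^k$. Suppose that $g\in\mathcal J$ has the form $g=i+h$ with $i\in\mathcal I$ and $h\in\mathfrak m^k$. Then $h\in\mathcal J$, and

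$$g=(i+h\circ\phi)+(h-h\circ\phi)\in\mathcal I+\mathfrak m^{k+1}.$$

By induction from $k=0$, we get $\mathcal J\subset\bigcap_k(\mathcal I+\mathfrak m^k)$. In a Noetherian domain, the powers of a proper ideal have zero intersection [2, Corollary 10.18]. Since $\mathcal I$ is prime, this gives $\mathcal J\subset\mathcal I$. ∎

**Lemma 2.6.** *If $\mathcal F$ is normalized and has a scaling-free point, then some linear subspace $\mathcal L\subset\mathcal F_0$ satisfies*

$$I\in T\mathcal L,\qquad AB\in T\mathcal L\quad\text{for all }(A,B)\in\mathcal L.\tag{8}$$

*Proof:* Call a polynomial vector field $\Phi$ on $\mathcal F$ *tangent* if differentiation along $\Phi$ maps $\mathcal I$ into itself. Tangent fields are closed under linear combinations and Lie brackets. A field is tangent if $z+\mathbb R\Phi(z)\subset\mathcal Z$ for all $z\in\mathcal Z$. Let $\mathcal L$ be the space of constant tangent fields. Taylor's formula gives $\mathcal Z+\mathcal L\subset\mathcal Z$.

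By Lemma 2.5, the fields $z-c(1)$ and $z-c(2)$ are tangent. Hence $c(2)-c(1)\in\mathcal L$.

Now use the origin and the map $Q$ of that lemma with $\mu=1$. For $a\in\mathcal Z$ and $t\ne0$, the cone property and (7) give

$$a+tQ(a)=t^{-1}\phi(ta)\in\mathcal Z.$$

Thus $Q$ is tangent. Bracketing $Q$ twice with a constant field $a\in\mathcal L$ gives the constant field $2Q(a)$. Therefore $Q(\mathcal L)\subset\mathcal L$.

Let $a=(A,B)\in\mathcal L$. For small $t$, the pair $(I+tA,I+tB)$ lies in $\mathcal Z\cap\mathcal F_{++}$, so its product is symmetric by Lemma 2.4. Hence $AB$ is symmetric, and $AB=TQ(a)\in T\mathcal L$. For $a=c(2)-c(1)$, the equation $(I+A)(I+B)=2I$ gives $I=Ta+AB\in T\mathcal L$. ∎

**Lemma 2.7.** *Let $\mathcal F$ be normalized and let $\mathcal L$ satisfy (8). Then $\mathcal L$ has a subspace $\mathcal L'$ of dimension at most $n$, also satisfying (8), such that $(I,I)+\mathcal L'$ is a Clifford subspace after an orthogonal change of basis.*

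*Proof:* Put $\mathcal U=T\mathcal L$, and define a linear map $\Gamma$ on $\mathcal U$ by $\Gamma(A+B)=A-B$ for $(A,B)\in\mathcal L$. By (8), $AB$ is symmetric, so $[U,\Gamma U]=O$ on $\mathcal U$. Polarization gives

$$[U,\Gamma V]=[\Gamma U,V]\qquad(U,V\in\mathcal U).\tag{9}$$

If $U$ commutes with $V$, then it commutes with the right side of (9), so $[U,[U,\Gamma V]]=O$. Diagonalizing $U$ shows that $[U,\Gamma V]=O$. Hence

$$[U,V]=O\ \Longrightarrow\ [\Gamma U,V]=O.\tag{10}$$

Let $\mathcal C$ consist of the elements of $\mathcal U$ that commute with all of $\mathcal U$, and put $\mathcal L'=T^{-1}\mathcal C$. Clearly $I\in\mathcal C$. For $U=T(A,B)\in\mathcal C$, the matrix $\Gamma U$ commutes with $\mathcal U$ by (10). So does

$$AB=\tfrac14\big(U^2-(\Gamma U)^2\big)\in\mathcal U.$$

Thus $AB\in\mathcal C$, and $\mathcal L'$ satisfies (8).

Decompose $\mathbb R^n$ into the joint eigenspaces of the commuting family $\mathcal C$. Each $U\in\mathcal C$ is scalar on each block, so $\dim\mathcal C\le n$. The matrix $\Gamma U$ is block diagonal, and $(\Gamma U)^2=U^2-4AB$ is scalar on each block. The points of $(I,I)+\mathcal L'$ are

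$$X=I+\tfrac12U+\tfrac12\Gamma U,\qquad Y=I+\tfrac12U-\tfrac12\Gamma U\qquad(U\in\mathcal C).$$

This proves (C1). Their products $I+U+AB$ lie in $\mathcal C$, which proves (C2). ∎

**Theorem 2.8. (Classification Theorem)** *For a strictly feasible monotone SDLCP, the following are equivalent.*

*(i) Some strictly feasible point is scaling-free.*

*(ii) Every point of the central trajectory is scaling-free.*

*(iii) After a congruence, $\mathcal F$ contains a Clifford subspace.*

*Every Clifford subspace $\mathcal G$ contains the central trajectory. Its strictly feasible points are scaling-free, and runs from them stay in $\mathcal G$.*

*If (iii) fails, then from every strictly feasible point, almost every run of length $n(n+1)/2$ ends at a point where the NT and HKM directions differ for all targets $\nu$ with at most one exception.*

*Proof:* Let $\mathcal G$ be a Clifford subspace with direction space $\mathcal G_0$, and let $\mathcal U$ be the space in (C2). For $z\in\mathcal G\cap\mathcal F_{++}$, the derivative $J_z$ of the product map sends $\mathcal G_0$ injectively into $\mathcal U$, hence onto $\mathcal U$. Since $\nu I-XY\in\mathcal U$, the system (2) has a solution in $\mathcal G_0$. Thus $\mathcal G$ satisfies (Z1) and (Z2), and it contains the central trajectory by Lemma 2.4.

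This proves the statements on $\mathcal G$ and (iii) ⇒ (ii). The implication (ii) ⇒ (i) is trivial, and Lemmas 2.6 and 2.7 give (i) ⇒ (iii). The last statement follows from Lemmas 2.1 and 2.3. ∎

We now give two families of examples.

**Example 2.9.** Let $\mathcal H\subset\mathbb R^p\times\mathbb R^p$ be a $p$-dimensional monotone affine subspace, and let $w\ge0$. The weighted complementarity problem [14] asks for nonnegative $(x,y)\in\mathcal H$ with $x_jy_j=w_j$. Assume that some positive pair in $\mathcal H$ has $x_jy_j>w_j$ for all $j$. The blocks

$$X_j=\begin{pmatrix}x_j&\sqrt{w_j}\\ \sqrt{w_j}&y_j\end{pmatrix},\qquad Y_j=\begin{pmatrix}y_j&-\sqrt{w_j}\\ -\sqrt{w_j}&x_j\end{pmatrix}$$

satisfy $X_jY_j=(x_jy_j-w_j)I$ and define a $p$-dimensional monotone affine space $\mathcal G$. It is a Clifford subspace of every monotone $\mathcal F$ that contains it.

Such an $\mathcal F$ exists. A monotone linear space is the graph $A-B=\Gamma(A+B)$ of a contraction on a subspace of $\mathcal S$, and we may extend $\Gamma$ by zero on the orthogonal complement.

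**Example 2.10.** Consider minimizing $\|F\xi\|^2+q^{\mathrm T}\xi$ subject to $G\xi\ge h$, where $G$ has $\ell$ rows and full column rank. Choose a linear family of $s\times s$ matrices with $\Theta(u)^{\mathrm T}\Theta(u)=\|u\|^2I$. Such Hurwitz–Radon families exist for every dimension of $u$, with suitable $s$. The problem becomes the SDP of minimizing $s(t+q^{\mathrm T}\xi)$ subject to

$$X=\begin{pmatrix}tI&\Theta(F\xi)\\ \Theta(F\xi)^{\mathrm T}&I\end{pmatrix}\oplus\operatorname{diag}(G\xi-h)\succeq O.$$

Let $\mathcal F$ be its primal-dual affine space. The dual equations say that $Y\bullet dX=s(dt+q^{\mathrm T}d\xi)$ for all $(dt,d\xi)$. They hold for

$$Y=\begin{pmatrix}I&-\Theta(F\xi)\\ -\Theta(F\xi)^{\mathrm T}&tI\end{pmatrix}\oplus\operatorname{diag}(y),\qquad G^{\mathrm T}y=s(2F^{\mathrm T}F\xi+q).$$

These pairs form an affine space $\mathcal G$ of dimension $\ell+1=p$. Their first blocks have sum $(t+1)I$ and product $(t-\|F\xi\|^2)I$. So $\mathcal G$ is a Clifford subspace whenever it has a point with $G\xi>h$ and $y>0$.

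For a nondiagonal instance, minimize $\xi^2$ subject to $\xi\ge1$, with $s=1$ and $n=3$. On the central trajectory, $2\xi(\xi-1)=\mu$ and $t=3\xi^2-2\xi$. The leading blocks of the matrices $X(\mu)$ therefore span all symmetric $2\times2$ matrices. If one congruence made every $X(\mu)$ diagonal, the matrices $X(\mu)X(1)^{-1}$ would commute. Their leading blocks would then span a three-dimensional commuting space of $2\times2$ matrices, which is impossible.

Given one central point, the conditions of Theorem 2.8 can be decided by linear algebra.

**Corollary 2.11.** *Let $\mathcal F$ be normalized. Start a list with $U_1=I$, and write $(A_i,B_i)=T^{-1}U_i$. For each pair $i\le j$ in the growing list, form $A_iB_j+A_jB_i$. Reject if this matrix is not symmetric, and otherwise append it if it lies outside the span of the list. Reject if the list exceeds $n$ members, and accept when all pairs have been treated. This test accepts exactly when the conditions of Theorem 2.8 hold.*

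*Proof:* On acceptance, the span of the $(A_i,B_i)$ satisfies (8), and Lemma 2.7 applies. Conversely, under (i), Lemmas 2.6 and 2.7 provide $\mathcal L'$. By polarization of (8), every matrix formed lies in $T\mathcal L'\subset\mathcal S$, which has dimension at most $n$. ∎

Coincidence at all strictly feasible points is much rarer.

**Proposition 2.12.** *Let $\mathcal F$ be normalized. Every point of $\mathcal F_{++}$ is exact if and only if there are $\lambda\in\mathbb R$ and a linear functional $f$ with*

$$A-B=\lambda(A+B)+f(A+B)I\qquad\text{for all }(A,B)\in\mathcal F_0.$$

This is the familiar form of a commuting linear map [3]. We include a proof for $\mathcal S$.

*Proof:* If the identity holds, all products $XY$ on $\mathcal F$ are symmetric. Then $J_z:\mathcal F_0\to\mathcal S$ is bijective, and (2) is solvable.

Conversely, assume $n\ge2$, the case $n=1$ being trivial. Lemma 2.4 with $\mathcal Z=\mathcal F$ shows that $\mathcal L=\mathcal F_0$ satisfies (8), so (9) and (10) hold on $\mathcal S$. For a unit vector $x$, the matrix $\Gamma(xx^{\mathrm T})$ commutes with $xx^{\mathrm T}$ and with $yy^{\mathrm T}$ for all $y\perp x$. Hence $\Gamma(xx^{\mathrm T})\in\lambda(x)xx^{\mathrm T}+\mathbb RI$ for some scalar $\lambda(x)$. By (9),

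$$(\lambda(x)-\lambda(y))\,[xx^{\mathrm T},yy^{\mathrm T}]=O$$

for all unit vectors $x,y$. Any two rank-one projections fail to commute with a suitable third, so $\lambda$ is constant. These projections span $\mathcal S$, and the identity follows. ∎

## 3 Global and Local Convergence

Fix $\gamma\in(0,1)$ and $\rho\ge1/n$. The wide neighborhood of [15] is

$$N_W(\gamma,\tau)=\{(X,Y): X,Y\succ O,\ \lambda_{\min}(XY)\ge(1-\gamma)\tau,\ X\bullet Y/n\le(1+\rho\gamma)\tau\}.$$

We consider the feasible version of [15, Algorithm 2.3] with exact line searches.

**Algorithm 3.1.**

**Step 0:** Choose $\gamma^0\in[0,\gamma]$, $\tau^0>0$ and $z^0\in\mathcal F\cap N_W(\gamma^0,\tau^0)$. Put $k=0$.

**Step 1 (Predictor):** Solve (3) at $z^k$ with $\nu=0$ and any commutative scaling, obtaining $d$. Take the largest $\alpha\le1$ such that $z^k+\alpha'd\in N_W(\gamma,(1-\alpha')\tau^k)$ for $0\le\alpha'<\alpha$. Put $z_c^k=z^k+\alpha d$ and $\tau^{k+1}=(1-\alpha)\tau^k$. If $\alpha=1$, stop with a solution.

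**Step 2 (Corrector):** Solve (3) at $z_c^k$ with $\nu=\tau^{k+1}$ and any commutative scaling. Choose the step length in $[0,1]$ so that the new point $z^{k+1}$ lies in $N_W(\gamma^{k+1},\tau^{k+1})$ with $\gamma^{k+1}\ge0$ least. Increase $k$ and return to Step 1.

Shida's conclusion for diagonal problems extends to every scaling-free point. The new ingredient is Lemma 2.4, which makes $X$ and $Y$ commute at every iterate after one fixed congruence. The estimates below then follow the approach of [7, 15].

**Theorem 3.2.** *Let $z^0$ be scaling-free, and put $C=\frac12\big(1+\rho\gamma+(1-\gamma)^{-1}\big)$.*

*(i) The directions in Algorithm 3.1 do not depend on the scalings.*

*(ii) For $k\ge1$, $\tau^{k+1}\le(1-\gamma/(4Cn))\tau^k$. Thus, for fixed $\gamma$ and bounded $\rho$, we have $\tau^k\le\epsilon\tau^0$ after $O(n\log(1/\epsilon))$ iterations.*

*(iii) If (1) has a solution with $X^*+Y^*\succ O$, then the algorithm stops or $X^k\bullet Y^k\to0$ Q-quadratically.*

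*Proof:* By induction and Lemma 2.1, the iterates form a run and each direction solves (2). This proves (i), and gives

$$(X+\alpha dX)(Y+\alpha dY)=(1-\alpha)XY+\alpha\nu I+\alpha^2dX\,dY.\tag{11}$$

Normalize $\mathcal F$. By Lemmas 2.3 and 2.4, the left side is symmetric for small $\alpha$. Hence $XY$ and $dX\,dY$ are symmetric.

(ii) Let $\tau$ be the current parameter, and let $\delta\tau$ be the sum of the absolute eigenvalues of $dX\,dY$. This sum is invariant under congruence. In coordinates with $X=Y=V$, equation (2) gives $dX+dY=\nu V^{-1}-V$. By monotonicity, for $\nu\in\{0,\tau\}$,

$$\delta\tau\le\|dX\|\,\|dY\|\le\tfrac12\|\nu V^{-1}-V\|^2\le Cn\tau .$$

By (11) and $\rho\ge1/n$, a step of length $\alpha$ leads into

$$N_W\big((1-\alpha)\gamma+\alpha^2\delta,\ \tau\big)\quad\text{(corrector)},$$

$$N_W\Big(\gamma^k+\frac{\alpha^2\delta}{1-\alpha},\ (1-\alpha)\tau\Big)\quad\text{(predictor)},$$

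provided that the first argument stays at most $\gamma$ along the step. Positive definiteness follows by continuity.

The corrector length $\gamma/(2Cn)$ shows that $\gamma-\gamma^k\ge\gamma^2/(4Cn)$ for $k\ge1$. The predictor length $\gamma/(4Cn)$ is then admissible, which proves (ii). So is the length $1-\delta/(\gamma-\gamma^k)$, if it is positive. Hence the predictor direction satisfies

$$\tau^{k+1}\le4Cn\gamma^{-2}\,\|dX\|\,\|dY\|\qquad(k\ge1).\tag{12}$$

(iii) We work in normalized coordinates and omit $k$. Constants may now depend on the problem. The iterates are bounded, as in (6). Choose an orthonormal basis with $X^*=\operatorname{diag}(X_{11}^*,O)$ and $Y^*=\operatorname{diag}(O,Y_{22}^*)$, where both displayed blocks are positive definite.

Monotonicity gives $X\bullet Y^*+X^*\bullet Y\le X\bullet Y$, so $X_{22},Y_{11}=O(\tau)$. From $X\succeq(1-\gamma)\tau Y^{-1}$ we get $X_{11}\succeq(1-\gamma)\tau Y_{11}^{-1}$. Thus $X_{11}^{-1}$ is bounded, and similarly $Y_{22}^{-1}$ is bounded.

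Since $XY$ is symmetric, $\|XY\|=O(\tau)$. Its off-diagonal block gives $Y_{12}=-X_{11}^{-1}X_{12}Y_{22}+O(\tau)$. For some constant $\omega>0$, therefore,

$$X_{12}\bullet Y_{12}\le-\omega\|X_{12}\|^2+O(\tau\|X_{12}\|).$$

Consider the nonempty affine subspace of $\mathcal F$ on which $X_{12},X_{22},Y_{11},Y_{12}$ vanish. Let $\check z$ be its point nearest to $z$, and put $r=\|z-\check z\|$. This distance is bounded by a constant times the residual of the defining equations, so $r=O(\tau+\|X_{12}\|)$. Monotonicity also gives

$$0\le(X-\check X)\bullet(Y-\check Y)=2X_{12}\bullet Y_{12}+O(\tau r).$$

These estimates imply $\|X_{12}\|=O(\tau)$, and hence $r=O(\tau)$.

Put $(A,B)=d+z-\check z\in\mathcal F_0$, where $d$ is the predictor direction. Since $\check X\check Y=O$,

$$AY+XB=(X-\check X)(Y-\check Y)=O(\tau^2).$$

Add the transposed equation and pass to a common orthonormal eigenbasis of $X$ and $Y$, with eigenvalues $x_i$ and $y_i$. Then

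$$a_{ij}A_{ij}+b_{ij}B_{ij}=O(\tau^2),\qquad a_{ij}=y_i+y_j,\quad b_{ij}=x_i+x_j.$$

The coefficients are bounded, and $a_{ij}b_{ij}\ge(1-\gamma)\tau$. Divide by $\sqrt{a_{ij}b_{ij}}$, square and sum. Using $A\bullet B\ge0$, we obtain

$$\sum_{i,j}\Big(\frac{a_{ij}}{b_{ij}}A_{ij}^2+\frac{b_{ij}}{a_{ij}}B_{ij}^2\Big)=O(\tau^3).$$

Both ratios are at least a positive constant times $\tau$. Hence $(A,B)=O(\tau)$ and $d=O(\tau)$. Now (12) gives $\tau^{k+1}=O((\tau^k)^2)$, and $X^k\bullet Y^k$ lies between fixed positive multiples of $\tau^k$. ∎

## 4 Concluding Remarks

Theorem 2.8 identifies the strictly feasible monotone SDLCPs on which, from some starting point, symmetrization is never needed. On these problems the NT and HKM directions give both a polynomial bound and, under strict complementarity, quadratic convergence from every scaling-free point in the neighborhood. No nondegeneracy assumption or extra corrector step is required.

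Two questions remain. First, the necessity proof lets both the step lengths and the targets vary. We have not classified coincidence along one fixed step rule, or along predictor and corrector steps alone. Second, the theorem classifies problems rather than starting points. We do not know whether every scaling-free point off the central trajectory lies, after a congruence, in a Clifford subspace.
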